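# Lower Bounds for Convex $(L_0,L_1)$-smooth Problems: Parameters Valid Only near the Gradient Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okazaki, Yagishita and Hino (2026) prove that their parameter-free method NGM-RA minimizes a convex $(L_0,L_1)$-smooth function in $O(L_0R^2/\epsilon+(L_1R)^2)$ successful iterations. They note that such methods can exploit parameters valid only along their iterates. We determine how much any method can gain from those parameters.

Suppose the Hessian bound is assumed only on the path of normalized gradient descent, up to its first $\epsilon$-optimal iterate. For $L_0R^2\ge\epsilon$ and initial gap at most $\Delta\ge2\epsilon$, the dimension-free oracle complexity is
$$\Theta\Big(L_0R^2/\epsilon+\min\big\{(L_1R)^2,\ L_1R\sqrt{\log(\Delta/\epsilon)}\big\}\Big).$$
Now suppose the bound holds within distance $r$ of the path, where $L_1r\le(L_1R)^{2/3}$, and the gap is unrestricted. Then normalized gradient descent needs $O(L_0R^2/\epsilon+(L_1R)^2/(1+L_1r))$ iterations, and no method improves the second term by more than a factor $O(\log(2+L_1r))$. Both lower bounds hold for randomized methods with derivatives of all orders.

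## 1 Introduction

This paper concerns the problem
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x)$$
for a convex, twice continuously differentiable $f$. We start at $x^0=0$ and assume that there is a minimizer $x^*$ with $\|x^*\|\le R$ and that $f(0)-f^*\le\Delta$. A point $x$ is $\epsilon$-optimal if $f(x)-f^*\le\epsilon$. Gradient descent takes the steps
$$x^{k+1}=x^k-\eta_k\nabla f(x^k),\qquad g_k:=\|\nabla f(x^k)\|.\tag{1}$$

**Definition 1.1** (Zhang et al., 2020, for $X=\mathbb R^d$). The function $f$ is *$(L_0,L_1)$-smooth on a set $X$* if $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x\in X$.

By normalized gradient descent (Norm.GD) we mean (1) with $\eta_k=1/(3(L_0+L_1g_k))$. When $X=\mathbb R^d$, steps of this type reach an $\epsilon$-optimal point within
$$O\Big(\frac{L_0R^2}{\epsilon}+\min\Big\{(L_1R)^2,\ L_1R\log\frac\Delta\epsilon\Big\}\Big)\tag{2}$$
iterations (Gorbunov et al., 2025; Vankov et al., 2025). Okazaki et al. (2026) obtain the same count for the successful iterations of NGM-RA, which estimates $(L_0,L_1)$ from its own trial steps.

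Those authors point out that a parameter-free guarantee can be stated with parameters valid only along the iterates. Such parameters may be far smaller than any global ones. They also propose acceleration as future work. To compare these two aims, we introduce the following class.

**Definition 1.2.** A *gradient path* is the polygonal line through the iterates of (1), with $\eta_k\ge0$, stopped at the first $\epsilon$-optimal iterate. For $r\ge0$, the class $\mathcal F_r$ consists of the functions above that are $(L_0,L_1)$-smooth within distance $r$ of the path of Norm.GD.

*Can any method improve on (2) when the parameters are valid only near the gradient path? How does the answer depend on the width of that neighborhood?*

Section 2 constructs the hard function. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. Complete proofs are in Appendix A.

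### 1.1 Our Contributions

We assume $L_0R^2\ge\epsilon$ and $\Delta\ge2\epsilon$, and allow arbitrarily large dimension.

- We determine the oracle complexity of $\mathcal F_0$ up to absolute constants. The logarithm in (2) can be replaced by its square root, and no further improvement is possible. In particular, for unrestricted gap, the bound $(L_0/\epsilon+L_1^2)R^2$ is optimal among all methods.
- For unrestricted gap and $L_1r\le(L_1R)^{2/3}$, we show that the $L_1$ term for $\mathcal F_r$ is $(L_1R)^2/(1+L_1r)$, up to a factor $O(\log(2+L_1r))$. Norm.GD attains it. Its steps are shorter than $1/L_1$, so this term resists acceleration even when smoothness extends polynomially many step lengths from the path.

### 1.2 Related Work

**Methods and Lower Bounds under Global Smoothness.** Accelerated methods for $X=\mathbb R^d$ were developed by Vankov et al. (2025), Tyurin (2026), and Borodich and Kovalev (2026). Rudomanov et al. (2026) determined the complexity up to a logarithm, as shown in Table 1. Their lower bound also applies to $\mathcal F_r$ and is, to our knowledge, the best one previously available for it.

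**Smoothness along a Path.** Malitsky and Mishchenko (2020) select steps from curvature observed along the iterates. Mishkin et al. (2024) prove path-dependent upper bounds, including one for an accelerated method in terms of its own path. Neither work bounds what arbitrary methods can do on a class defined by a path. The closest lower bound for the $L_0$ term is that of Goujaud et al. (2022), who rule out acceleration when only a quadratic upper bound around the minimizers is assumed.

**Techniques.** Hiding a chain of coordinates by a random rotation is standard (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016; Carmon et al., 2020). Gupta et al. (2021) used geometrically separated scales to produce long gradient paths, and proved a square-root-logarithmic length bound for quadratics. Our upper bound uses the supporting-hyperplane argument of Nesterov (2018, Lemma 3.2.1), as do Vankov et al. (2025). We smooth maxima with the regularized maximum (Demailly, 2012) and with a version of Kuiper's smooth norm on $c_0$ (see Bonic and Frampton, 1966).

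*Table 1. Orders of complexity for unrestricted gap, with $T=L_0R^2/\epsilon\ge1$.*

| Smoothness holds | Upper bound | Lower bound |
|---|---|---|
| everywhere (Rudomanov et al., 2026) | $\sqrt T+L_1R\log(2+L_1R)$ | $\sqrt T+L_1R$ |
| on the path (this paper) | $T+(L_1R)^2$ | $T+(L_1R)^2$ |
| within $r$ of the path, $L_1r\le(L_1R)^{2/3}$ (this paper) | $T+\frac{(L_1R)^2}{1+L_1r}$ | $\frac{(L_1R)^2}{(1+L_1r)\log(2+L_1r)}$ |

### 1.3 Assumptions and Notation

**Assumption 1.1.** Throughout, $L_0R^2\ge\epsilon>0$, $L_1\ge0$ and $2\epsilon\le\Delta\le\infty$.

A *method* knows all parameters and chooses each query measurably from a random seed and the previous answers. An answer contains the value and all existing derivatives of $f$ at the query. An output counts as a query.

Let $\mathcal N_r\ge1$ be the least $Q$ with the following property. In every dimension, some method queries an $\epsilon$-optimal point within $Q$ queries, with probability at least $1/2$, for each $f\in\mathcal F_r$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

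## 2 A Chain with Covered Kinks

We use two smooth substitutes for a maximum. The *regularized maximum* is
$$\operatorname{rmax}_\delta(t_1,\dots,t_m)=\mathbb E\max_a(t_a+\delta\xi_a),$$
where the $\xi_a$ are independent with a smooth even density supported in $[-1,1]$. It is convex, nondecreasing and $C^\infty$, and lies between $\max_at_a$ and $\max_at_a+\delta$. An argument more than $2\delta$ below another can be deleted. With one argument it is the identity.

For the second, fix a convex $C^\infty$ function $\chi$ that vanishes exactly on $(-\infty,1]$, with $\chi'=1$ on $[2,\infty)$ and $\chi''\le2$. Then $t-2\le\chi(t)\le t_+$. Put $\psi(t)=\omega\chi(t/\omega)$ for some $\omega>0$. Take finitely many convex $C^\infty$ *pieces* $p_a$, at least one of them positive everywhere. Their *relative maximum* $m(x)>0$ is defined by
$$\sum_a\psi\big(p_a(x)/m(x)\big)=1.\tag{3}$$
A piece is *active* at $x$ if $p_a(x)\ge\omega m(x)$.

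Choose an even integer $W\ge10^7$ and an integer $n\ge2W+2$. Set
$$M=nW,\quad\omega=W^{-7},\quad\theta=W^{-10}=e^{-\Lambda},\quad c=100\Lambda,\quad\ell=cW,\quad\rho=\Lambda W/2.$$
Divide $\{1,\dots,M\}$ into $n$ blocks, with $k$ in block $b(k)=\lceil k/W\rceil$. Let $S$ contain the first $W/2$ indices of each of the first $n-2$ blocks. Then $N:=|S|=(n-2)W/2\ge W^2$.

The variable is $x=(s,y)\in\mathbb R^{n+1}\times\mathbb R^M$. Define vectors $v_k$ by
$$\langle v_k,x\rangle=s_{b(k)}+s_{b(k)+1}+y_k.$$
The entry $G_{jk}=\langle v_j,v_k\rangle$ is $3$ on the diagonal, $2$ elsewhere within a block, $1$ for adjacent blocks, and $0$ otherwise. In particular, $G_{jk}\ge1$ when $|j-k|\le W$. With $\operatorname{sp}(u)=\log(1+e^u)$ and $\bar y=N^{-1}\sum_{i\in S}y_i$, define
$$
\begin{aligned}
u_k&=c\sum_{j\le k}G_{jk}-\langle v_k,x\rangle+\ell\,\mathbf 1_{k=M},
&p_k&=\theta^{k-M}\big(\operatorname{sp}(u_k)-\theta^{3W}\big)&&(k\le M),\\
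\zeta&=\operatorname{rmax}_1(\bar y,c/4),
&q_i&=\exp(\zeta-c/2-y_i)&&(i\in S),\\
&&h_i&=\ell\,(1+i/M-y_i)&&(i\in S).
\end{aligned}
$$
Let $\bar f$ be the relative maximum of all the $p_k$ and $q_i$. The hard function is
$$F=\operatorname{rmax}_{1/M}\big(\bar f,\ \ell/4,\ (h_i)_{i\in S}\big),\tag{4}$$
and its relevant domain is
$$\mathcal D=\big\{|s_b|\le3\ell\text{ for all }b,\quad|y_k|\le\ell/2\text{ for }k\notin S,\quad\|y_S\|\le2c\sqrt N\big\}.$$

Along a gradient path, the pieces $p_k$ take turns, and turn $k$ raises $y_k$ to about $c$. The shared coordinates $s_b$ keep moving afterwards. This carries the path away from the steep pieces it has passed. Each block introduces a new shared coordinate, so the distance to the minimizer grows only as $\sqrt n$.

A method can use the shared coordinates to skip turns. The pieces $h_i$ penalize each skipped coordinate, and they reveal these coordinates one at a time. They also have sharp kinks near the end of the path. The pieces $q_i$ cover those kinks, but only where $\bar y$ is large. A method that has found few of the coordinates in $S$ cannot reach that region inside $\mathcal D$.

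## 3 Theoretical Analysis

### 3.1 Preliminaries

**Lemma 3.1** (Relative maximum). *The function $m$ in (3) is well defined, convex and $C^\infty$. At each point the following hold.*

*(a) Some piece is active, and $\max_ap_a\le(1+2\omega)m$. If only $p_a$ is active, then $m\le p_a$.*

*(b) Deleting inactive pieces does not change $m$ near the point.*

*(c) Put $\nu_a=p_a/m$, $Z=\sum_a\nu_a\psi'(\nu_a)$ and $\mu_a=\psi'(\nu_a)/Z$. Then $Z\ge1$, $m=\sum_a\mu_ap_a$, $\nabla m=\sum_a\mu_a\nabla p_a$, and*
$$\nabla^2m=\sum_a\mu_a\nabla^2p_a+\frac1{Zm}\sum_a\psi''(\nu_a)(\nabla p_a-\nu_a\nabla m)^{\otimes2}.\tag{5}$$

For the next definition, split the variable into public coordinates $x_P$ and $N$ secret coordinates $x_S$. Let $\mathcal D$ be the product of a centered box in $x_P$ and a ball $\|x_S\|\le Y$.

**Definition 3.1.** A convex $C^\infty$ function $F\ge0$ is *guarded above level $\lambda$* on $\mathcal D$ if the following holds. Let $|I|\le N/100$, and let the secret coordinates of $x\in\mathcal D$ vanish outside $I$. Then $F(x)>\lambda$, and near $x$ the function depends on at most five secret coordinates outside $I$.

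**Lemma 3.2** (Random embedding). *Let $F$ be guarded above level $\lambda$. For large $d$, there are functions $f_V(x_P,z)$, indexed by $d\times N$ matrices $V$ with orthonormal columns, with these properties.*

*(a) Each $f_V$ is convex and $C^\infty$ with bounded Hessian. Moreover, $f_V(x_P,z)\ge F(x_P,V^{\top}z)$, with equality near $\hat{\mathcal D}=\{x_P\text{ in the box},\ \|z\|\le Y\}$.*

*(b) For uniformly random $V$ and any method, with probability at least $3/4$, the first $\lfloor N/500\rfloor$ queries all satisfy $f_V>\lambda$.*

By (a), minimizers, gradient paths, and smoothness on balls inside $\mathcal D$ all carry over from $F$ to $f_V$.

### 3.2 Upper Bound for Normalized Gradient Methods

If $f$ is $(L_0,L_1)$-smooth on $[x,x']$, Grönwall's inequality gives
$$L_0+L_1\|\nabla f(x')\|\le\big(L_0+L_1\|\nabla f(x)\|\big)e^{L_1\|x'-x\|}.\tag{6}$$
For $f\in\mathcal F_0$, the Hessian norm on step $k$ of Norm.GD is therefore at most $e^{1/3}/(3\eta_k)\le1/(2\eta_k)$. Hence
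$$\eta_k\ge\frac1{\alpha(L_0+L_1g_k)},\qquad f(x^{k+1})\le f(x^k)-\sigma\eta_kg_k^2\tag{7}$$
holds with $\alpha=3$ and $\sigma=3/4$.

**Theorem 3.1** (Number of steps). *Let $L_1r\le(L_1R)^{2/3}$. Suppose that a gradient path satisfies (7) with $\alpha\ge1$ and $\sigma>1/2$, and that $f$ is $(L_0,L_1)$-smooth within distance $r$ of its iterates. Then its number of steps satisfies*
$$K\lesssim\frac{L_0R^2}\epsilon+\min\Big\{\frac{(L_1R)^2}{1+L_1r},\ L_1R\sqrt{\log\frac\Delta\epsilon}\Big\},$$
*with a constant depending only on $\alpha$ and $\sigma$.*

### 3.3 Lower Bound for Smoothness near the Path

We return to the function (4). Call $x$ *regular of stage $t\in\{1,\dots,M\}$* if

- $x=\sum_{k\le t}y_kv_k$ with all $y_k\ge0$;
- $u_t(x)\ge0$ and $u_M(x)\ge\ell/2$;
- $E_k:=\sum_{j\le k}G_{jk}(y_j-c)\in[0,3\Lambda]$ for every $k<t$.

The origin is regular of stage $1$.

**Lemma 3.3** (Invariance). *At a regular point of stage $t$, only $p_{t-1}$ and $p_t$ can be active. If also $\bar f>2\ell/3$, any gradient step for $\bar f$ of length at most $1$ leads to a regular point.*

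**Lemma 3.4** (Smoothness). *If $x'$ is within distance $\rho$ of a regular point, then $x'\in\mathcal D$, $F=\bar f$ near $x'$, and $\|\nabla^2F(x')\|\le8\|\nabla F(x')\|$.*

**Lemma 3.5** (Hardness). *The minimum of $F$ is $\ell/4$, attained at a point of $\mathcal D$ of norm at most $3\ell\sqrt n$. With secret coordinates $y_S$, the function $F$ is guarded above level $3\ell/4$.*

**Theorem 3.2.** *Suppose that $\Delta=\infty$, that $L_1R$ exceeds an absolute constant, and that $L_1r\le(L_1R)^{2/3}$. There is a distribution on convex $C^\infty$ functions with a minimizer of norm at most $R$ such that:*

*(a) Each function is $(0,L_1)$-smooth within distance $r$ of every gradient path whose steps have length at most $1/L_1$. In particular, it belongs to $\mathcal F_r$.*

*(b) With probability at least $3/4$, any method needs*
$$\gtrsim\frac{(L_1R)^2}{(1+L_1r)\log(2+L_1r)}$$
*queries to find an $\epsilon$-optimal point.*

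*Proof.* Let $W$ be the least even integer with $W\ge10^7$ and $W\log W\ge L_1r$. Put $n=\lfloor(L_1R/(24\ell))^2\rfloor$. Then $\ell\asymp1+L_1r$ and $\log W\asymp\log(2+L_1r)$. Since $\log(2+t)/(1+t)^3$ is decreasing,
$$\frac{(L_1R/\ell)^2}{W}\asymp\frac{(L_1R)^2\log(2+L_1r)}{(1+L_1r)^3}\gtrsim\log(L_1R).$$
Thus $n\ge2W+2$ when $L_1R$ is large.

Take $f(x)=(2\epsilon/\ell)f_V(L_1x/8)$. It has a minimizer of norm at most $24\ell\sqrt n/L_1\le R$, and $\epsilon$-optimality means $f_V\le3\ell/4$.

By Lemmas 3.3 and 3.4, every iterate of a path as in (a) corresponds to a regular point. The function is $(0,L_1)$-smooth within distance $8\rho/L_1\ge r+1/L_1$ of it, which proves (a). Lemmas 3.2 and 3.5 give (b), because $N\asymp nW\asymp(L_1R)^2/(\ell\log W)$. ∎

### 3.4 Lower Bound for Smoothness on the Path

For $r=0$, a slow run of Norm.GD can be turned into a lower bound for all methods.

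**Lemma 3.6** (Transfer). *Let $f_0\ge0$ be convex and $C^\infty$, with a minimizer of norm at most $R/2$ and initial gap at most $\Delta$. Let $s^0,\dots,s^K$ be Norm.GD iterates with $f_0(s^K)-f_0^*<\epsilon$, and let $f_0$ be $(0,L_1)$-smooth on the polygon through them. Suppose that a linear function $\tau$ increases by at most $1$ in each step, and that $\tau\ge H+6$ at every $\epsilon$-optimal point, for an integer $H\ge1$. Then $\mathcal N_0>\lfloor H/500\rfloor$.*

Applying the lemma to a linear ramp and to a stretched copy of (4) gives the following bound.

**Theorem 3.3.** $\mathcal N_0\gtrsim L_0R^2/\epsilon+\min\{(L_1R)^2,\ L_1R\sqrt{\log(\Delta/\epsilon)}\}$.

### 3.5 Oracle Complexity and Consequences for NGM-RA

Theorems 3.1–3.3, together with $\mathcal N_r\ge1$ for bounded $L_1R$, yield the main result.

**Corollary 3.1.** *Under Assumption 1.1,*
$$\mathcal N_0\asymp\frac{L_0R^2}\epsilon+\min\Big\{(L_1R)^2,\ L_1R\sqrt{\log\frac\Delta\epsilon}\Big\}.$$
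*If $\Delta=\infty$ and $L_1r\le(L_1R)^{2/3}$, then*
$$\frac{(L_1R)^2}{(1+L_1r)\log(2+L_1r)}\ \lesssim\ \mathcal N_r\ \lesssim\ \frac{L_0R^2}\epsilon+\frac{(L_1R)^2}{1+L_1r}.$$

Both directions apply to NGM-RA. We use the notation of Okazaki et al. (2026) for its constants $\alpha,\beta,\xi,r_0$ and its initial region $O_{\xi,r_0}$.

For the upper bound, let $(L_0,L_1)\in O_{\xi,r_0}$ be valid on all trial segments. The containment and descent lemmas in their Section 3.1 use smoothness nowhere else. Hence the accepted steps satisfy (7) with $\sigma=1-\beta/\alpha>1/2$, as Theorem 3.1 requires.

For the lower bounds, let $L_1>0$ and multiply $f,L_0,\epsilon,\Delta$ by a small common factor. This changes none of our bounds, and makes $g_k\le1$ on the path and $L_0/L_1$ small. Run NGM-RA with $\alpha=3$, $\beta=1$, $\xi=L_0/L_1$ and $r_0=(L_0+L_1)/\sqrt2$. Its curvature estimate is $L_0+L_1g_k$, and (6) shows that every step is accepted. It therefore coincides with Norm.GD, so the hard functions are smooth along its own iterates.

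## 4 Conclusion and Future Work

When the parameters are valid only on the gradient path, no method improves on Norm.GD by more than a constant factor in the worst case. For the $L_1$ term with unrestricted gap, this remains true up to a logarithm for $L_1r\le(L_1R)^{2/3}$. An accelerated version of NGM-RA is not excluded, but its guarantee cannot be stated with the parameters of the unaccelerated path.

The results have limitations. The constants and dimensions are very large, and the functions in Theorem 3.2 have an exponentially large initial gap. For $r>0$, we have not treated the $L_0$ term or bounded gaps, and the factor $\log(2+L_1r)$ remains. We also do not know how the complexity falls to the global value for larger radii.

## A Missing Proofs

### A.1 Proofs for Subsection 3.1

**Proof of Lemma 3.1.** The left side of (3) is nonincreasing in $m$, diverges as $m\downarrow0$, and vanishes for large $m$. At a solution its derivative in $m$ is $-Z/m$, and $Z\ge1$ because $\psi(t)\le t\psi'(t)$. Thus $m$ is unique and $C^\infty$.

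Its epigraph is $\{(x,m'):m'>0,\ \sum_am'\psi(p_a(x)/m')\le m'\}$. This set is convex, since the perspective of $\psi$ is convex and nondecreasing in its first argument.

Parts (a) and (b) follow from $t-2\omega\le\psi(t)\le t_+$ and $\psi=0$ on $(-\infty,\omega]$. Differentiating (3) gives $\sum_a\psi'(\nu_a)(\nabla p_a-\nu_a\nabla m)=0$. Differentiating again and using $\sum_a\psi'(\nu_a)\nabla\nu_a=0$ gives (5). ∎

**Proof of Lemma 3.2.** For $|I|\le N/100$, let $\mathcal D_I$ be the compact set of points of $\mathcal D$ whose secret coordinates vanish outside $I$. Finite covers give a number $\iota\in(0,1/2)$ and Borel choices $I'(I,x)\supset I$, with $|I'|\le|I|+5$, with the following property. On the ball of radius $3\iota$ around $x\in\mathcal D_I$, the function $F$ exceeds $\lambda$ and depends on no secret coordinate outside $I'$.

Write the box as $|x_j|\le a_j$ and put
$$\Gamma(x_P,z)=\sum_{j\in P}\big[\chi(1+x_j-a_j)+\chi(1-x_j-a_j)\big]+\chi(1+\|z\|-Y).$$
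This function is convex and smooth, has bounded Hessian, and vanishes exactly on $\hat{\mathcal D}$. Choose $\Xi$ so that $\Xi\Gamma-3>F(x_P,V^{\top}z)+2$ wherever the distance to $\hat{\mathcal D}$ lies in $[\iota,1]$. Define
$$f_V=\begin{cases}\operatorname{rmax}_1\big(F(x_P,V^{\top}z),\ \Xi\Gamma-3\big)&\text{at distance at most }1,\\ \Xi\Gamma-3&\text{at distance at least }\iota.\end{cases}$$
The formulas agree on the overlap, and each has a positive semidefinite Hessian. This gives (a).

For (b), simulate the method, starting with $I=\emptyset$. Answer a query farther than $\iota$ from $\hat{\mathcal D}$ using $\Xi\Gamma-3$. For any other query, let $(x_P,z)$ be its projection onto $\hat{\mathcal D}$, and let $x=(x_P,(V^{\top}z)_I)\in\mathcal D_I$. Replace $I$ by $I'(I,x)$, and answer as if the columns of $V$ outside the new set were zero. During the first $\lfloor N/500\rfloor$ queries, $|I|\le N/100$.

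Each query and each new index set is determined by the seed and the columns already read. Conditionally on these, the unread columns are uniformly distributed in the orthogonal complement. Hence, for the set $I$ held before a query,
$$\mathbb E\|(V^{\top}z)_{I^c}\|^2\le NY^2/(d-N).$$
For large $d$, Markov's inequality and a union bound make all these norms at most $\iota$ with probability at least $3/4$. On this event, the image of each projected-type query under $(x_P,z)\mapsto(x_P,V^{\top}z)$ is within $2\iota$ of its point $x$. So all simulated answers are correct, and these queries have value above $\lambda$.

The remaining queries have value $\Xi\Gamma-3$. This exceeds $\lambda$ if $\Xi$ is chosen large enough, since $\Gamma$ is bounded away from zero at distance at least $\iota$. ∎

### A.2 Proofs for Subsection 3.2

**Proof of Theorem 3.1.** Write $\Delta_k=f(x^k)-f^*$, $\lambda_k=\eta_kg_k$ and $A=\sigma/(2\sigma-1)$. By (7), $\eta_kg_k^2\le\Delta_k/\sigma$. Convexity then gives
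$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\eta_k\Delta_k/A.$$
Thus $\sum_k\eta_k\Delta_k\le AR^2$ and $\|x^k\|\le2R$.

Call step $k$ *large* if $L_1g_k>L_0$. Every other step has $\eta_k\ge1/(2\alpha L_0)$ and $\Delta_k>\epsilon$, so there are at most $2\alpha AL_0R^2/\epsilon$ of those. A large step has $\lambda_k\ge1/(2\alpha L_1)$. Since $\lambda_k^2\le2\eta_k\Delta_k$, there are at most $8\alpha^2A(L_1R)^2$ large steps. In particular, $K$ is finite.

Next, $\eta_kg_k^2/\Delta_k\le2\log(\Delta_k/\Delta_{k+1})$. By Cauchy–Schwarz, for $i\le j<K$, the number of large steps in $[i,j)$ is at most
$$2\alpha L_1\sum_{i\le k<j}\lambda_k\le2\alpha L_1R\sqrt{2A\log(\Delta_i/\Delta_j)}.\tag{8}$$
Taking $i=0$ and $j=K-1$ proves the bound involving $\Delta$.

It remains to prove the bound involving $r$ when $L_1r\ge1$. Let $J$ be the last large step. By (7), $\Delta_J\ge g_J/(4\alpha L_1)$. Integrating (6) shows that, on the ball of radius $r$ around $x^J$,
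$$f-f^*\le\Delta_J+2g_Je^{L_1r}/L_1\le9\alpha e^{L_1r}\Delta_J=:\Theta.$$
Let $i\le J$ be the first index with $\Delta_i\le\Theta$. By (8), the interval $[i,J)$ contains $O(L_1R\sqrt{L_1r})$ large steps. This is $O((L_1R)^2/(L_1r))$ because $L_1r\le(L_1R)^{2/3}$.

For $k<i-1$, put $w=\nabla f(x^k)/g_k$. Since $f(x^J+rw)\le f(x^{k+1})$, convexity and (7) give $\langle w,x^k-x^J\rangle\ge r+\lambda_k/2$. Therefore
$$\|x^{k+1}-x^J\|^2\le\|x^k-x^J\|^2-2r\lambda_k.$$
As $\|x^J\|\le2R$, at most $4\alpha L_1R^2/r$ of these steps are large. Only the steps $i-1$ and $J$ remain uncounted. ∎

### A.3 Proofs for Subsection 3.3

We use $10\ell+1\le W^2/2$ and the elementary inequalities
$$0\le\operatorname{sp}''\le\operatorname{sp}'\le\operatorname{sp}(u)\le e^u,\qquad u\le\operatorname{sp}(u)\le1+u_+,\qquad\operatorname{sp}(u)\le2(1+u_+)\operatorname{sp}'(u).$$
Also, $\operatorname{sp}(u)\ge e^u/2$ for $u\le0$. Lemma 3.1(a) and $W^2\theta<\omega/2$ give two rules.

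**(R1)** If $u_j\ge0$, then $\bar f\ge\theta^{j-M}/2$, and every piece of value at most $W^2\theta^{j+1-M}$ is inactive. This includes $p_k$ if $k>j$ and $u_k\le10\ell$, or if $k<j$ and $u_k\le-2\Lambda(j-k)$.

**(R2)** If $u_k\le-3\Lambda W$, then $p_k\le0$, so $p_k$ is inactive.

**Proof of Lemma 3.3.** *Estimates at a regular point.* Let $D_k$ be the sum of $y_j-c$ over the indices $j\le k$ in the block of $k$. Then
$$E_k=D'+3D_k-D''.$$
Here $D'$ is the full sum over the preceding block, and $D''$ is the preceding partial sum in the same block. Each is zero if absent. Induction gives $|D_k|\le3\Lambda$ for $k<t$. Consequently,
$$|y_k-c|\le6\Lambda\quad(k<t),\qquad\Big|\sum_{j<t}G_{jk}(y_j-c)\Big|\le9\Lambda\quad(k\ge t).\tag{9}$$
The conditions on $u_t$ and $u_M$ now give
$$y_t\le c+3\Lambda+(\ell/6)\mathbf 1_{t=M}.\tag{10}$$
For $k<t$,
$$u_k=-E_k-\sum_{j>k}G_{jk}y_j\le-94\Lambda\min\{t-1-k,W\}.\tag{11}$$
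For $k>t$, using (9), (10) and $G_{kk}=3$,
$$u_k-\ell\mathbf 1_{k=M}\ge-15\Lambda+c\sum_{t<j\le k}G_{jk}\ge c\min\{k-t,W\}.\tag{12}$$
Finally, $u_k\le5\ell$ for every $k$, since $\langle v_k,x\rangle\ge0$.

*Active pieces.* Apply (R1) with $j=t$. The pieces $p_k$ with $k>t$ are inactive. So are those with $k\le t-2$, by (11) and either (R1) or (R2). The piece $p_{t-1}$ can be active only if $u_{t-1}>-2\Lambda$.

We have $\zeta\le c+7\Lambda$. For $i\in S$ with $i<t$, this gives $q_i\le e^{-37\Lambda}\le\theta^{t+1-M}$. For $i\in S$ with $i\ge t$, we have $t\le M-2W$ and $q_i\le e^c\le\theta^{t+1-M}$. So every $q_i$ is inactive.

*One step.* We claim that $\bar f>2\ell/3$ implies $u_M\ge\ell/2+2$. For $t<M$, this follows from (12). If $t=M$ and $u_M<\ell/2+2$, then (9) gives $y_M\ge c$, so $u_{M-1}\le-2c$. Only $p_M$ is then active, and $\bar f\le p_M\le\ell/2+3$, a contradiction.

The step adds nonnegative multiples of $v_{t-1}$ and $v_t$, and lowers each $u_k$ by at most $2$. It leaves $E_k$ unchanged for $k<t-1$. It changes $E_{t-1}$ only if $p_{t-1}$ is active. In that case $E_{t-1}$ increases, and afterwards $E_{t-1}\le-u_{t-1}\le2\Lambda+2\le3\Lambda$.

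If $u_t$ stays nonnegative, the new point is regular of stage $t$. Otherwise $t<M$, $E_t=-u_t\in(0,2]$, and $u_{t+1}\ge c-2$ by (12). The new point is then regular of stage $t+1$. ∎

**Proof of Lemma 3.4.** Let $x$ be regular of stage $t$ with $\|x'-x\|\le\rho=\ell/200$. By (9) and (10), $x$ satisfies $0\le s_b\le2.3\ell$, $0\le y_k\le\ell/5$ and $\|y_S\|\le1.06c\sqrt N$. Since $\rho\le\Lambda\sqrt N/2$, we get $x'\in\mathcal D$. Between $x$ and $x'$, each $u_k$ changes by at most $\Lambda W$, and $\bar y$ by at most $\Lambda/2$. From now on, all pieces are evaluated at $x'$.

*The pieces $p_k$.* Let $j=\min\{t+W,M\}$. Then $u_j\ge0$, all $u_k\le10\ell$, and $u_M\ge0.49\ell$. In particular, $\bar f\ge0.48\ell$. By (R1), (R2) and (11), an active $p_k$ has $|k-t|\le W$. For such $k$,
$$\theta^{k-M}\theta^{3W}\le\theta^{j+1-M}\le p_k.$$
Its slope $p_k'=\theta^{k-M}\operatorname{sp}'(u_k)$ therefore satisfies
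$$p_k/W^2\le p_k'\le2p_k.\tag{13}$$

*The pieces $q_i$ and $h_i$.* Suppose first that $t\le M-2W$, so $j\le M-W$. Then $q_i\le e^{57\Lambda+\rho}\le\theta^{1-W}$, which is inactive by (R1). Also $h_i\le\ell(2+\rho)\le\theta^{-W}/4\le\bar f/2$.

Suppose instead that $t>M-2W$. Then (9) applies to every $i\in S$, so $|\bar y'-c|\le7\Lambda$ and $\zeta=\bar y$ near $x'$. Thus
$$e^{43\Lambda-y_i'}\le q_i\le e^{57\Lambda-y_i'},\qquad h_i\le\ell e^{1-y_i'}\le q_i/4\le\bar f/2.$$
An active $q_i$ exceeds $\theta$, which forces $y_i'<58\Lambda$ and hence $|y_i'-y_i|\ge36\Lambda$. At most $W^2/5000$ indices can satisfy this.

In both cases $F=\bar f$ near $x'$. At most $W^2$ pieces are active, and at most $N/2$ of them are $q_i$.

*The Hessian.* Let $g=\|\nabla\bar f(x')\|$, and define $w_i$ by $\langle w_i,x\rangle=y_i-\bar y$. Lemma 3.1 gives
$$-\nabla\bar f=\sum_k\pi_kv_k+\sum_{i\in S}\tilde\pi_iw_i,$$
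where $\pi_k$ and $\tilde\pi_i$ are the weights $\mu_a$ multiplied by $p_k'$ and $q_i$, respectively. The $s_b$ coordinate shows that the $\pi_k$ in block $b$ sum to at most $g$. At an index $i$ maximizing $\tilde\pi_i$, the $y_i$ coordinate is at least $\tilde\pi_i/2$. So all $\tilde\pi_i\le2g$.

The first sum in (5) is at most $\sum_k\pi_kv_kv_k^{\top}+\sum_i\tilde\pi_iw_iw_i^{\top}$. The norm of the first of these matrices is the spectral radius of $G\operatorname{diag}(\pi)$, which is at most $\max_j\sum_kG_{jk}\pi_k\le5g$. The second has norm at most $2g$, since the $w_i$ are images of coordinate vectors under one orthogonal projection.

For the second sum in (5), every active piece has $\|\nabla p_a\|\le4p_a$ by (13), so $g\le4\bar f$. Only terms with $\nu_a\in[\omega,2\omega]$ contribute. Each has norm at most
$$\frac2{\omega\bar f}(16\omega\bar f)^2=512\,\omega\bar f.$$
By (13) again, $\bar f=\sum_a\mu_ap_a\le W^2\cdot W^2\cdot2g$. The second sum therefore has norm at most $1024W^6\omega g\le g$. The total is at most $8g$. ∎

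**Proof of Lemma 3.5.** *The minimizer.* Let $x^*=c\sum_kv_k+\frac25\ell v_M$. It has $0\le s_b\le2.4\ell$, $y_k=c$ for $k<M$, and $y_M\le\ell/2$. Hence $x^*\in\mathcal D$ and $\|x^*\|\le3\ell\sqrt n$.

At $x^*$, every $u_k\le-\ell/5$, so all $p_k\le0$. Moreover, $q_i=e^{-c/2}$ and $h_i<0$. Some piece is active, so $\bar f\le e^{-c/2}/\omega<1$. Thus $F(x^*)=\ell/4$, which is the minimum.

*Guardedness.* Let $x\in\mathcal D$, $|I|\le N/100$, and $y_i=0$ for $i\in U=S\setminus I$. Cauchy–Schwarz gives $\bar y\le c/5$, so $\zeta=c/4$ near $x$. Locally, each of $p_k,q_k,h_k$ therefore involves no $y$ coordinate except $y_k$.

The values $h_i$ with $i\in U$ exceed $\ell$ and differ by more than $2/M$. Hence $F(x)>\ell$, and all but one of them can be deleted from (4). If $\bar f(x)<\ell/2$, then $\bar f$ can also be deleted, and we are done. Otherwise the pieces $q_i=e^{-c/4}$ with $i\in U$ are inactive. It suffices to show that at most two $p_k$ with $k\in U$ are active.

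Let $k$ be the least such index, and let $j$ be the last index of its block. Then $j-k\ge W/2$, $j\notin S$, and $u_k>-3\Lambda W$ by (R2). So
$$u_j=u_k+2c(j-k)-y_j\ge-3\Lambda W+\ell/2\ge0.$$
Every $i\in U$ has $u_i\le c(3W+1)+6\ell\le10\ell$. By (R1), the indices of $U$ in later blocks are inactive.

Now consider the indices of $U$ in the block of $k$. Among those with $u_i\ge0$, only the least can be active, again by (R1). Suppose that $i<i'$ are two with $u_{i'}<0$ and $p_i>0$. Then $u_{i'}=u_i+2c(i'-i)$, so
$$\operatorname{sp}(u_{i'})\ge\tfrac12e^{2c(i'-i)}\operatorname{sp}(u_i),\qquad p_{i'}\ge\tfrac12\theta^{-199}p_i>2p_i/\omega.$$
Thus $p_i$ is inactive. Among the indices with $u_i<0$, only the greatest can be active. ∎

### A.4 Proofs for Subsection 3.4

**Proof of Lemma 3.6.** For small $\iota>0$ and $y\in\mathbb R^H$, put
$$f_\iota(s,y)=f_0(s)+\iota^3\sum_{i\le H}\chi\big(\tau(s)-i-y_i/\iota\big).$$
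This function has the same minimum and initial gap as $f_0$. If $s^*$ is the given minimizer of $f_0$, then $x^*=(s^*,\iota\tau(s^*)\mathbf 1)$ minimizes $f_\iota$, and $\|x^*\|\le R$ for small $\iota$.

The added term has gradient $O(\iota^2)$ and Hessian $O(\iota)$. As $\iota\to0$, the first $K$ Norm.GD iterates of $f_\iota$ therefore converge to $(s^k,0)$, with $0\le y_i=O(\iota^2)$. Since $L_0>0$, the following hold for small $\iota$:

- $f_\iota$ is $(L_0,L_1)$-smooth on the polygon through these iterates;
- the last iterate is $\epsilon$-optimal;
- $y_i\le\iota$ and $\eta_k/\iota\ge3/2$ at every step;
- each step raises $\tau$ by at most $3/2$.

Let $\phi_i=\tau(s)-i-y_i/\iota^3$. A step from a point with $\tau(s)<i+3$ ends with $\phi_i\le9/2$. A step from a point with $\tau(s)\ge i+3$ raises $y_i/\iota^3$ by $\eta_k/\iota$, so it does not increase $\phi_i$. Hence $\phi_i\le9/2$ on the polygon. Also $\phi_i(x^*)<0$.

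Choose a product $\mathcal D$ of a box and a ball that contains the polygon and $x^*$. Put
$$\Xi=5+\epsilon+\max_{\mathcal D}f_\iota,\qquad\tilde F=\operatorname{rmax}_1\big(f_\iota,\ (\Xi(\phi_i-5))_{i\le H}\big).$$
Then $\tilde F=f_\iota$ near the polygon and near $x^*$.

We check that $\tilde F$ is guarded above level $f_0^*+\epsilon$, with $y$ secret. Suppose that $y$ vanishes outside $I$, and let $j$ be the least index outside $I$. The affine arguments with $i\notin I$ and $i>j$ are at least $\Xi$ below argument $j$, so they can be deleted.

If $\tau(s)\ge j+6$, argument $j$ is at least $\Xi>f_0^*+\epsilon$, and $f_\iota$ can be deleted as well. Otherwise $\tau(s)<H+6$, so $\tilde F\ge f_0(s)>f_0^*+\epsilon$. In that case the terms of $f_\iota$ with $i\notin I$ and $i\ge j+5$ vanish nearby. Lemma 3.2 completes the proof. ∎

**Proof of Theorem 3.3.** Put $Q=L_0R^2/\epsilon+L_1R$. We first show that $\mathcal N_0\gtrsim Q$, and may assume $Q\ge100$.

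Take $f_0(s)=(\epsilon/10)\chi(15-30s/R)$ on $\mathbb R$. It is minimized at $R/2$, and its initial gap is at most $3\epsilon/2$. While the argument of $\chi$ is at least $2$, the function is linear with slope $-3\epsilon/R$, and the steps of Norm.GD have length at most $R/Q$. The argument therefore drops below $10$ while the path is still in the linear part, and there $f_0<\epsilon$. Every $\epsilon$-optimal point has $s\ge R/10$. Lemma 3.6 with $\tau(s)=Qs/R$ gives $\mathcal N_0\gtrsim Q$.

Next, fix $W=10^7$, so that $\ell$ and $\Lambda$ are absolute constants, and let
$$n=\Big\lfloor\min\Big\{\Big(\frac{L_1R}{48\ell}\Big)^2,\ \frac{\log(\Delta/\epsilon)}{\Lambda W}\Big\}\Big\rfloor.$$
If $n<2W+2$, the minimum in the theorem is $O(L_1R)$, and the first part suffices.

Otherwise take $f_0(x)=(2\epsilon/\ell)F(\gamma x)$ with $\gamma=6\ell\sqrt n/R\le L_1/8$. It has a minimizer of norm at most $R/2$. Only $p_1$ is active at the origin, so the initial gap is at most $\epsilon\theta^{-M}=\epsilon e^{\Lambda Wn}\le\Delta$.

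Run Norm.GD until $F(\gamma x)\le2\ell/3$, that is, to accuracy $5\epsilon/6$. By Lemmas 3.3 and 3.4, all points $\gamma x^k$ are regular, and $f_0$ is $(0,L_1)$-smooth on the path. The run is finite by Theorem 3.1.

Let $\tau(x)=L_1\sum_{i\in S}y_i$. Each step has length at most $1/(3L_1)$ and changes at most two $y$ coordinates, so it raises $\tau$ by at most $1$. At an $\epsilon$-optimal point, $h_i(\gamma x)\le3\ell/4$ for all $i\in S$. Hence $y_i\ge1/(4\gamma)$, and
$$\tau(x)\ge\frac{L_1N}{4\gamma}\gtrsim L_1R\sqrt n.$$
Lemma 3.6 gives $\mathcal N_0\gtrsim L_1R\sqrt n$, which is the remaining term. ∎
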